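# How Much Should a Ranker Remember? Tight Regret Bounds for Online Learning with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) showed that no-regret learning from Plackett–Luce rankings is impossible when the rankings follow the current utilities. They also showed that it is possible when the rankings follow the average of all utilities so far. We determine what happens between these extremes. Suppose the ranker discounts the past with memory length $W$ and ranks all actions in each of $T$ rounds. For every fixed temperature and number of actions, the minimax regret against an oblivious adversary is

$$\frac{T}{W^{5/2}}+\sqrt T+T^{1/4}W^{1/2}$$

up to a factor polylogarithmic in $W$. Hence sublinear regret is possible exactly when $W\to\infty$. For $T^{1/5}\le W\le T^{1/2}$, rankings are essentially as useful as numeric feedback, although neither extreme has this property. The main lower bound uses a differential equation satisfied by every ranking probability to hide a change in the utilities. The same tools show that instantaneous rankings have minimax regret $\tilde\Theta(\sqrt T+d^3T)$ when utilities move by at most $d$ per round.

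## 1 Introduction

An online learner chooses among $n$ actions for $T$ rounds and tries to earn as much as the best fixed action. If it sees the utilities, the optimal regret is of order $\sqrt T$. A platform that serves people often sees only how they order the options.

Liu, Chen, Fan, Farina, Ozdaglar and Zhang (2026) found that the value of such rankings depends on what the ranker remembers. A ranker who considers only the current utilities (**InstUtil Rank**) can force linear regret. A ranker who averages the whole history (**AvgUtil Rank**) permits sublinear regret on every utility sequence.

A returning customer is usually somewhere in between: recent visits matter, and old ones fade. How far does the impossibility result extend as the memory grows? How much memory does the positive result need? Is more memory always better?

**Contributions.** We study exponential forgetting with memory length $W$. The case $W=1$ is InstUtil Rank, and $W=T$ is AvgUtil Rank. Our results concern full-information feedback and are summarized in Table 1.

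1. Every algorithm has regret $\Omega(T/W^{5/2})$, at every temperature and for every number of actions (Theorem 3). So the impossibility result extends to every bounded memory.
2. An algorithm matches this bound, together with a second lower bound for long memories, up to logarithmic factors and for all $W$ (Theorems 4 and 9).
3. Under InstUtil Rank with per-round drift $d$, the minimax regret is $\tilde\Theta(\sqrt T+d^3T)$ (Theorems 5 and 10). Drift up to $T^{-1/6}$ is therefore essentially free.

| Ranker | Liu et al. (2026) | Minimax regret, up to logarithms |
|---|---|---|
| $W=1$ | $\Omega(T)$ for $n=2$, $\tau\le0.1$ | $T$ |
| $1<W\le T^{1/5}$ | | $T/W^{5/2}$ |
| $T^{1/5}\le W\le T^{1/2}$ | | $\sqrt T$ |
| $T^{1/2}\le W\le T$ | $\tilde O(T^{5/6})$ at $W=T$ | $T^{1/4}W^{1/2}$ |
| $W=1$, drift $d$ | $\tilde O(\sqrt T+d^{1/3}T)$ | $\sqrt T+d^3T$ |

*Table 1. The number of actions $n$ and the temperature $\tau$ are fixed. The upper bounds in the middle column follow by tuning the base algorithm of Liu et al.*

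## 2 Related Work

**Dueling Bandits.** When comparison probabilities are linear in the utilities, regret of order $\sqrt T$ is attainable against an adversary (Ailon et al., 2014; Gajane et al., 2015). Our first lower bound measures the cost of a nonlinear link. Saha and Gupta (2022) study changing preferences under dynamic regret, which is a different objective. Scoring an action against the learner's own distribution, as we do, is a standard device in this area (Dudík et al., 2015).

**Non-identifiability of Utilities.** Different mixtures of Plackett–Luce models can generate the same rankings (Zhao et al., 2016). Gölz et al. (2025) use non-identifiability to prove distortion lower bounds. Cesa-Bianchi and Papini (2026) use it to prove linear regret under winner feedback. Those constructions draw fresh utilities for each observation. With memory, consecutive rankings share almost all of their inputs.

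**Techniques.** Lemma 1 is classical in population genetics, where alleles in the neutral Wright–Fisher diffusion disappear in reversed Plackett–Luce order (Littler, 1975). We include a short proof. Theorem 4 adapts the block construction for delayed feedback (Weinberger and Ordentlich, 2002). Our estimator is built from U-statistics (Hoeffding, 1948), and our update resembles optimistic exponential weights (Rakhlin and Sridharan, 2013). The sampler in Section 6.3 is a version of the exponential Bernoulli race of Dughmi et al. (2017).

**Recent Work by Liu et al. (2026).** This is the closest work, and we adopt its protocol and regret. It builds on the stochastic model of Maran et al. (2024). It also treats bandit feedback and games, and its upper bounds hold with high probability, whereas ours hold in expectation. It does not consider intermediate memory lengths, and we know of no earlier regret bounds for them.

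## 3 Preliminaries

### 3.1 Online Learning

There are $n\ge2$ actions. An oblivious adversary fixes $u_1,\dots,u_T\in[-1,1]^n$. In round $t$ the learner picks a distribution $\pi_t$ over the actions, using earlier feedback. Its expected external regret is

$$R_T=\max_{a}\sum_{t=1}^T u_t(a)-\mathbb E\sum_{t=1}^T\langle\pi_t,u_t\rangle .$$

We write $\mathbf e_a$ for a basis vector. For $x\in\mathbb R^n$ we write $x(a,b)=x(a)-x(b)$.

### 3.2 Exponential Weights

Let $\operatorname{sm}(x)$ be the distribution proportional to $e^{x(a)}$. It satisfies $\|\operatorname{sm}(x)-\operatorname{sm}(y)\|_1\le2\|x-y\|_\infty$. For any vectors $z_t$, any $\eta>0$ and any action $a$,

$$\sum_t\Big\langle \mathbf e_a-\operatorname{sm}\Big(\eta\sum_{s<t}z_s\Big),\,z_t\Big\rangle\le\frac{\log n}{\eta}+\frac\eta2\sum_t\|z_t\|_\infty^2. \tag{1}$$

This is the usual consequence of Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

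## 4 Online Learning with Discounted Ranking Feedback

After round $t$, the learner receives a ranking $\sigma_t$ of all actions. Given the utilities, the rankings are independent, and $\sigma_t$ has law $\mathrm{PL}(\cdot\mid r_t)$, where

$$\mathrm{PL}(\sigma\mid r)=\prod_{i=1}^n\frac{e^{r(\sigma(i))/\tau}}{\sum_{j\ge i}e^{r(\sigma(j))/\tau}} .$$

Here $\tau>0$ is the temperature. Equivalently, the actions are ordered by independent exponential clocks with rates $e^{r(a)/\tau}$.

**DiscUtil Rank: Ranking with Discounted Utility.** Fix an integer $1\le W\le T$ and put $W_t=\min\{t,W\}$. The ranker's state is

$$r_0=0,\qquad r_t=\Big(1-\frac1{W_t}\Big)r_{t-1}+\frac{u_t}{W_t}.$$

Thus the ranker averages the first $W$ rounds and afterwards discounts by $1-1/W$. The learner knows $T$, $W$ and $\tau$.

We have $r_t\in[-1,1]^n$ and $\|r_t-r_{t-1}\|_\infty\le2/W_t$. Also, for $t\ge0$,

$$W_{t+1}r_{t+1}-W_tr_t=u_{t+1}-\mathbf 1\{t\ge W\}\,r_t. \tag{2}$$

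**InstUtil Rank with drift $d$.** Here $W=1$, so $r_t=u_t$. In addition, $\|u_t-u_{t-1}\|_\infty\le d$ for all $t\ge2$, where $d\in(0,1]$ is known.

The letters $c,C$ denote positive constants that may change between lines. In lower bounds they depend only on $n$ and $\tau$. In upper bounds they depend only on $\tau$.

## 5 Hardness Results

We start from an identity shared by all $n!$ ranking probabilities.

**Lemma 1.** *For every ranking $\sigma$, the function $r\mapsto\mathrm{PL}(\sigma\mid r)$ is annihilated by the operator*

$$\mathcal L=\sum_a e^{-r(a)/\tau}\big(\tau\,\partial_a^2-\partial_a\big).$$

The operator does not annihilate the gap $r(1,2)$. Integration by parts therefore gives perturbations that change the mean gap and leave the law of the ranking unchanged. Let $\chi$ be the product of $n$ copies of a fixed smooth, even probability density supported in $(-\frac12,\frac12)$.

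**Lemma 2.** *Let $0<\varepsilon\le1$, $\rho\ge\varepsilon$ and $\|s\|_\infty\le1-\varepsilon$. Put $\Delta(\xi)=s(1,2)+\varepsilon\,\xi(1,2)$. There is a function $h_s:\mathbb R^n\to[-1,1]$, supported in $[-\frac12,\frac12]^n$ and jointly continuous in $(s,\xi)$, such that*

$$\int h_s(\xi)\,\mathrm{PL}(\sigma\mid s+\varepsilon\xi)\,d\xi=0\quad\text{for every }\sigma, \tag{3}$$

$$\int h_s(\xi)\,\xi(1,2)\,d\xi\ \ge\ c\,\varepsilon\int\chi(\xi)\,\Delta\tanh(\Delta/\rho)\,d\xi . \tag{4}$$

Summing (3) over $\sigma$ gives $\int h_s=0$. The lemma leads to our main lower bound.

**Theorem 3.** *Consider DiscUtil Rank. For every $n\ge2$, $\tau>0$, $1\le W\le T$ and every algorithm, some utility sequence has $R_T\ge c\,T/W^{5/2}$.*

To prove it, we begin with independent uniform utilities and condition on the ranker's state in every second round. Each remaining state can still move by about $1/W$. Lemma 2 uses this freedom to shift the mean gap by about $W^{-2}|r_t(1,2)|$, and $|r_t(1,2)|$ is typically of order $W^{-1/2}$.

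The perturbation may also make $u_{t+1}$ predictable from $\sigma_t$, which could help the learner. We therefore apply it with an unknown sign. The learner's expected gains under the two signs cancel exactly, while each sign favors some fixed action.

A long memory creates a different obstacle, because recent utilities barely affect the ranking.

**Theorem 4.** *In the setting of Theorem 3, some utility sequence has $R_T\ge c\,(\sqrt T+T^{1/4}W^{1/2})$.*

Lemma 2 also applies to a ranker with no memory.

**Theorem 5.** *Consider InstUtil Rank with drift $d$. For every algorithm, some admissible sequence has $R_T\ge c\,(\sqrt T+d^3T)$.*

The proofs are in Appendix A.

## 6 Online Learning with DiscUtil Rank Feedback

### 6.1 Utility Estimation

Let $Y_t(a,b)$ be $1$ if $\sigma_t$ places $a$ above $b$, $-1$ if it places $a$ below $b$, and $0$ if $a=b$. Its mean is

$$m_t(a,b)=\tanh\big(r_t(a,b)/(2\tau)\big),\qquad |m_t(a,b)|\le m_*:=\tanh(1/\tau)<1.$$

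For $y\in\mathbb R^k$, let $U_j(y)$ be the average of $\prod_{i\in I}y_i$ over all $j$-element subsets $I$. Given a block $B$ of $k\ge2$ consecutive rounds, put $Y=(Y_t(a,b))_{t\in B}$ and define

$$X_B(a,b)=2\tau\sum_{j\le k,\ j\text{ odd}}\frac{U_j(Y)}j,\qquad Q_B(a,b)=U_2(Y).$$

Then $|X_B|\le2\tau k$ and $|Q_B|\le1$. The first statistic estimates the gap through the series for $\operatorname{artanh}$. The second measures the squared gap up to constants.

**Lemma 6.** *Suppose $\|r_s-r_t\|_\infty\le\omega$ for all $s,t\in B$, and let $\bar r$ be the average of $r_t$ over $B$. Then*

$$|\mathbb EX_B(a,b)-\bar r(a,b)|\le C(\omega+m_*^k). \tag{5}$$

*For $\lambda\in(0,1]$, put $\beta(a,b)=\mathbb E[X_B(a,b)+\lambda Q_B(a,b)]-\bar r(a,b)$. There is $C_1=C_1(\tau)\ge1$ such that*

$$-\mathcal E\le\beta(a,b)\le C_1\lambda\,\bar r(a,b)^2+\mathcal E,\qquad \mathcal E=C\Big(\frac{\omega^4}\lambda+\lambda\omega^2+m_*^k\Big). \tag{6}$$

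So the bonus $\lambda Q_B$ makes the estimate nearly optimistic. Its price is quadratic in the gap, and the next step recovers that price.

### 6.2 An Idealized Learner

Fix $\eta\in[W^{-5/2},1]$ and set

$$\kappa_t=2\eta W_t,\qquad\kappa=2\eta W,\qquad\lambda=\frac{\tanh\kappa}{6C_1}.$$

Let $k\ge2$ be the least integer with $\max\{m_*,5/6\}^k\le(nW)^{-3}$. Then $\log n\le k\le C\log(nW)$.

For $j\ge0$, let $B_j=\{W+jk,\dots,W+(j+1)k-1\}$. Starting from $H_0=0$, define

$$w_j=\operatorname{sm}(\eta H_j),\qquad g_j(a)=\sum_bw_j(b)\big(X_{B_j}+\lambda Q_{B_j}\big)(a,b),\qquad H_{j+1}=H_j+k\,g_j. \tag{7}$$

Let $j(t)$ be the index of the block containing $t$, with $j(t)=0$ for $t<W$. The idealized learner knows $r_t$, and in round $t+1$ it plays

$$p_t=\operatorname{sm}\big(\eta H_{j(t)}+\kappa_tr_t\big).$$

By (2), ordinary exponential weights would put the coefficient $\eta W_t$ on $r_t$. We use twice that coefficient. The doubling produces a negative term in the regret, which pays for the bonus.

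**Lemma 7.** *For every action $a^*$,*

$$\mathbb E\sum_{t=0}^{T-1}\langle\mathbf e_{a^*}-p_t,u_{t+1}\rangle\le Ck/\eta+Ck^4\eta T .$$

### 6.3 Optimal Regret with DiscUtil Rank

Substituting a noisy estimate of $r_t$ into $p_t$ would introduce a further bias. We use rejection sampling to reproduce $p_t$ in expectation.

Set $N=\lceil2048\,\tau^2k^3\kappa^2\rceil$ and $L=(k^2+1)Nk$.

**Algorithm 1.** Maintain (7), and play arbitrarily in the first $2L$ rounds. For $t\ge2L$, let $\pi_{t+1}$ be the law, given the rankings, of the action returned by the following steps.

1. Split the last $L$ rounds into $k^2+1$ groups, each consisting of $N$ blocks of length $k$. Label the groups by $0$ and by the pairs $(i,l)\in\{1,\dots,k\}^2$. In each group, average $X_B(a,n)$ over its blocks. Call the results $\hat r_0(a)$ and $\hat r_{il}(a)$.
2. Let $q=\operatorname{sm}(\eta H_{j(t-L)}+\kappa_t\hat r_0)$. Let $V_{il}(a)$ be $\kappa_t(\hat r_{il}(a)-\hat r_0(a))$, clipped to $[-\frac12,\frac12]$.
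3. For $i=1,\dots,k$, draw $a\sim q$ and accept it with probability
$$A_i(a)=\frac12\sum_{j=0}^k\frac1{j!}\prod_{l=1}^jV_{il}(a).$$
Return the first accepted action, or action $1$ if none is accepted.

Since $|2A_i(a)-1|\le\sqrt e-1$, we have $A_i(a)\in[\frac16,\frac56]$.

**Lemma 8.** *There is $c_1=c_1(\tau)>0$ such that, if $\eta L\le c_1$, then $\|\mathbb E\pi_{t+1}-\mathbb Ep_t\|_1\le Ck\eta L$ for all $t\ge2L$.*

**Theorem 9.** *Consider DiscUtil Rank. Run Algorithm 1 with*

$$\eta=\max\big\{W^{-5/2},\ \min\{T^{-1/2},\,T^{-1/4}W^{-1/2}\}\big\}.$$

*Then, on every utility sequence,*

$$R_T\le C\log^7(nW)\Big(\frac T{W^{5/2}}+\sqrt T+T^{1/4}W^{1/2}\Big).$$

This matches Theorems 3 and 4. The logarithm involves $W$ and not $T$, so the regret is sublinear however slowly $W$ tends to infinity. The proofs are in Appendix B.

## 7 Online Learning with InstUtil Rank Feedback

Under bounded drift, the learner can pay for the bonus by occasionally following the previous ranking.

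**Algorithm 2.** Let $k\ge2$ be the least integer with $\max\{m_*,5/6\}^k\le1/(nT)$. Maintain (7) with $W=1$, $\eta=T^{-1/2}$ and $\lambda=c_2d$, for a small constant $c_2=c_2(\tau)$. In the first round of $B_j$, play $w_j$. In each other round of $B_j$:

- with probability $1-d$, play $w_j$;
- with probability $d$, draw two actions independently from $w_j$ and play the one ranked higher in the previous round.

**Theorem 10.** *Consider InstUtil Rank with drift $d$. Algorithm 2 satisfies $R_T\le C\log^4(nT)\,(\sqrt T+d^3T)$.*

This matches Theorem 5. The proof is in Appendix C.

A discounted ranker's state has drift of order $1/W$, yet it costs $W^{-5/2}$ per round and not $W^{-3}$. Without memory, a gap much larger than $d$ predicts the next utility, so the learner profits from it. With memory, a gap of order $W^{-1/2}$ can be a residue of past noise that predicts nothing.

## 8 Conclusion and Limitations

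Under exponential forgetting, the impossibility result of Liu et al. extends to every bounded memory and to no diverging one. The best memory lengths are intermediate. For $W=T^\alpha$, the regret exponent is $\max\{1-\frac{5\alpha}2,\frac12,\frac14+\frac\alpha2\}$. It equals the exponent for numeric feedback exactly when $\frac15\le\alpha\le\frac12$.

We have not optimized the logarithms or the dependence on $\tau$, and the lower-bound constants deteriorate with $n$. The upper bounds use obliviousness, so they do not directly give equilibrium guarantees against opponents who adapt. We leave open adaptive adversaries, bandit feedback, unknown $W$, and other forgetting rules such as sliding windows.

## References

- N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
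- N. Cesa-Bianchi, M. Papini. $m$-Set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
- P. Gajane, T. Urvoy, F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. ICML, 2015.
- P. Gölz, N. Haghtalab, K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- R. A. Littler. Loss of variability at one locus in a finite population. *Mathematical Biosciences*, 1975.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, K. Zhang. Online learning and equilibrium computation with ranking feedback. ICLR, 2026. arXiv:2603.19221.
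- D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, M. Restelli. Bandits with ranking feedback. NeurIPS, 2024.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- A. Saha, S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. ICML, 2022.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
- Z. Zhao, P. Piech, L. Xia. Learning mixtures of Plackett–Luce models. ICML, 2016.

## Appendix A. Proofs for Section 5

We use random utility sequences, drawn before play begins. Suppose two such distributions are indexed by $\theta=\pm1$, and let $G_\theta$ be the learner's expected total utility. Comparing with action $1$ under the first and action $2$ under the second gives

$$2\sup_uR_T\ \ge\ \mathbb E_{1}\sum_tu_t(1)+\mathbb E_{-1}\sum_tu_t(2)-G_1-G_{-1}. \tag{8}$$

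Also, for $r,r'\in[-1,1]^n$,

$$\mathrm{KL}\big(\mathrm{PL}(\cdot\mid r)\,\|\,\mathrm{PL}(\cdot\mid r')\big)\le C\|r-r'\|_2^2. \tag{9}$$

This follows by data processing from the exponential clocks. Clock $a$ contributes $e^y-1-y$, where $y=(r'(a)-r(a))/\tau$.

### A.1 Proof of Lemma 1

In the variables $x_a=e^{r(a)/\tau}$, the operator $\tau\mathcal L$ equals $\mathcal D=\sum_ax_a\,\partial^2/\partial x_a^2$. We induct on $n$, and the case $n=1$ is trivial.

Relabel the actions so that $\sigma(1)=1$, and put $Z=\sum_ax_a$. The ranking probability is $fP$, where $f=x_1/Z$ and $P$ is a ranking probability in $x_2,\dots,x_n$. Hence

$$\mathcal D(fP)=f\,\mathcal DP+P\,\mathcal Df+2\sum_{a\ge2}x_a\frac{\partial f}{\partial x_a}\frac{\partial P}{\partial x_a}.$$

The first term vanishes by induction. The second vanishes because $\partial^2f/\partial x_a^2=2x_1/Z^3-2\cdot\mathbf 1\{a=1\}/Z^2$. In the third, $\partial f/\partial x_a=-x_1/Z^2$ for all $a\ge2$. Moreover, $\sum_{a\ge2}x_a\,\partial P/\partial x_a=0$, since $P$ is homogeneous of degree zero. ∎

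### A.2 Proof of Lemma 2

Write $r=s+\varepsilon\xi$. In the variable $\xi$,

$$\varepsilon^2\mathcal L=\sum_ae^{-r(a)/\tau}\big(\tau\,\partial_{\xi(a)}^2-\varepsilon\,\partial_{\xi(a)}\big).$$

Put $\psi(\xi)=\chi(\xi)\tanh(\Delta/\rho)$ and apply the adjoint:

$$h_s=c_0\sum_a\big(\tau\,\partial_{\xi(a)}^2+\varepsilon\,\partial_{\xi(a)}\big)\big(e^{-r(a)/\tau}\psi\big).$$

On the support of $\chi$ we have $r\in[-1,1]^n$. Since $\varepsilon\le1$ and $\varepsilon/\rho\le1$, all derivatives here are bounded in terms of $n$ and $\tau$. Choose $c_0=c_0(n,\tau)>0$ so that $|h_s|\le1$.

For smooth $F$, integration by parts gives $\int h_sF=c_0\int\psi\,\varepsilon^2\mathcal LF$. Lemma 1 now yields (3). Taking $F=\xi(1,2)$ yields

$$\int h_s\,\xi(1,2)\,d\xi=c_0\,\varepsilon\int\psi\,\big(e^{-r(2)/\tau}-e^{-r(1)/\tau}\big)\,d\xi .$$

The last factor has the sign of $\Delta$, and its absolute value is at least $e^{-1/\tau}|\Delta|/\tau$. This proves (4). ∎

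### A.3 Proof of Theorem 3

If $W>T^{1/5}$ or $T<100$, then $T/W^{5/2}\le10\sqrt T$ and Theorem 4 suffices. Assume otherwise. Put $\varepsilon=1/W$, $\gamma=1-\varepsilon$ and $\rho=\sqrt\varepsilon$.

**Construction.** Set $u_t=0$ for $t\le W$. Group the later rounds into consecutive pairs, and give a leftover round zero utility. For a pair $(t,t+1)$, write

$$s=\gamma r_{t-1},\qquad\xi=u_t,\qquad v=\gamma u_t+u_{t+1}.$$

Then

$$r_t=s+\varepsilon\xi,\qquad r_{t+1}=\gamma s+\varepsilon v,\qquad u_t+u_{t+1}=v+\varepsilon\xi .$$

Fix $\theta\in[-1,1]$. Given the earlier utilities, draw $(\xi,v)$ with density

$$f_\theta(\xi,v\mid s)=4^{-n}\Big(\mathbf 1\{\|\xi\|_\infty\le1,\ \|v-\gamma\xi\|_\infty\le1\}+\theta\,h_s(\xi)\,\mathbf 1\{\|v\|_\infty\le\tfrac12\}\Big).$$

The second term is supported where the first equals $1$. It has absolute value at most $1$ and integral zero. So $f_\theta$ is a probability density, and all utilities lie in $[-1,1]^n$. When $\theta=0$, the utilities in the paired rounds are independent and uniform on $[-1,1]^n$.

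**The feedback does not depend on $\theta$.** Given the past, the joint density of $(v,\sigma_t,\sigma_{t+1})$ is

$$\mathrm{PL}(\sigma_{t+1}\mid\gamma s+\varepsilon v)\int f_\theta(\xi,v\mid s)\,\mathrm{PL}(\sigma_t\mid s+\varepsilon\xi)\,d\xi .$$

By (3), this does not depend on $\theta$. The next state $r_{t+1}$ is a function of $(s,v)$. By induction, at the start of every pair the law of $(r_{t-1},\sigma_1,\dots,\sigma_{t-1})$ does not depend on $\theta$.

**The learner's gains cancel.** To compute the learner's expected utility in one pair, we integrate against this common law and against a single factor $f_\theta$. The result is affine in $\theta$, so $G_\theta$ is affine in $\theta$. When $\theta=0$, each $u_t$ has mean zero and is independent of $\pi_t$. Hence $G_1+G_{-1}=2G_0=0$.

**The comparator gains.** For the same reason, and because $\int h_s=0$,

$$\mathbb E_\theta[u_t+u_{t+1}]=\theta\,4^{-n}\varepsilon\ \mathbb E_0\int h_s(\xi)\,\xi\,d\xi .$$

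Combining this with (8) and (4) gives

$$\sup_uR_T\ge c\,\varepsilon^2\sum_{\text{pairs}}\mathbb E\big[\Delta\tanh(\Delta/\sqrt\varepsilon)\big]. \tag{10}$$

Here, for the pair starting at $t$,

$$\Delta=\varepsilon\,\xi(1,2)+\varepsilon\sum_{i=1}^{t-W-1}\gamma^i\,u_{t-i}(1,2).$$

The vector $\xi$ has density $\chi$, the $u_{t-i}$ are uniform, and all are independent.

Every term of (10) is nonnegative, and at least $T/4$ pairs have $t\ge2W$. Fix such a pair. We have $\gamma^i\ge1/e$ for $0\le i<W$, so $\mathbb E\Delta^2\ge c\varepsilon$. The summands of $\Delta$ are independent, symmetric and bounded, and $\varepsilon^2\sum_{i\ge0}\gamma^{2i}\le\varepsilon$. Hence $\mathbb E\Delta^4\le C\varepsilon^2$.

The Paley–Zygmund inequality gives $\Pr(|\Delta|\ge c\sqrt\varepsilon)\ge c$. So the term of this pair in (10) is at least $c\sqrt\varepsilon$, and $\sup_uR_T\ge c\,T\varepsilon^{5/2}$. ∎

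### A.4 Proof of Theorem 4

Let $\ell=\max\{1,\lfloor c'W/\sqrt T\rfloor\}$ for a small constant $c'\le\frac12$. The last $\lceil T/2\rceil$ rounds contain $J\ge T/(4\ell)$ disjoint blocks of length $\ell$. On block $i$, set $u_t=\zeta_i\mathbf e_1$, where the $\zeta_i$ are independent uniform signs. Set $u_t=0$ elsewhere.

By Khintchine's inequality, the best action has expected total utility

$$\ell\,\mathbb E\Big(\sum_i\zeta_i\Big)_+\ge\ell\sqrt{J/8}\ge\sqrt{T\ell}/6 .$$

If $\ell=1$, the learner's expected utility is zero.

Suppose $\ell>1$, and condition on everything before block $i$. In this block $W_t\ge W/2$, so flipping $\zeta_i$ changes only $r_t(1)$, and by at most $4\ell/W$. By (9) and Pinsker's inequality, the two laws of the block's rankings have total variation distance at most $C\ell^{3/2}/W$. So the learner's expected total utility is at most

$$CT\ell^{3/2}/W\le Cc'\sqrt{T\ell}.$$

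For small $c'$, the expected regret is at least $\sqrt{T\ell}/12$ in both cases. This is at least $c(\sqrt T+T^{1/4}W^{1/2})$. ∎

### A.5 Proof of Theorem 5

Apply Lemma 2 with $s=0$ and $\rho=\varepsilon=d/2$. Let $u_t=\varepsilon\xi_t$, where the $\xi_t$ are independent with density $2^{-n}(1+\theta h_0)$ on $[-1,1]^n$. The drift is at most $d$.

By (3), the law of the rankings does not depend on $\theta$. Also, $u_t$ is independent of $\pi_t$, and its mean is linear in $\theta$. Hence $G_1+G_{-1}=0$. Here $\Delta=\varepsilon\,\xi(1,2)$, so (4) gives $\mathbb E_1u_t(1,2)\ge c\varepsilon^3$. Now (8) gives the bound $c\,d^3T$.

For the other term, take $u_t=\theta y\,\mathbf e_1$ in all rounds, with $y=c'/\sqrt T$. For small $c'$, (9) shows that the two laws of the rankings have total variation distance at most $\frac12$. Hence $G_1+G_{-1}\le yT/2$, and (8) gives the bound $yT/4$. ∎

## Appendix B. Proofs for Section 6

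### B.1 Proof of Lemma 6

Fix $(a,b)$ and drop it from the notation. Let $m=(m_t)_{t\in B}$, let $\mu$ be its average, and put $P_j(m)=\frac1k\sum_tm_t^j$. By independence and the series for $\operatorname{artanh}$,

$$\mathbb EX_B=2\tau\sum_{j\le k,\ j\text{ odd}}\frac{U_j(m)}j,\qquad\bar r=2\tau\sum_{j\text{ odd}}\frac{P_j(m)}j .$$

Put $\delta=\max_t|m_t-\mu|$ and $M=\max_t|m_t|$. Then $\delta\le\omega/\tau$ and $M\le\min\{m_*,\,C(|\bar r|+\omega)\}$.

Consider $U_j$ and $P_j$ along the segment from $(\mu,\dots,\mu)$ to $m$, parametrized by $[0,1]$. At the start, both have value $\mu^j$ and derivative zero. For $j\ge2$, both have second derivative at most $j(j-1)\delta^2M^{j-2}$ in absolute value. Therefore

$$|U_j(m)-P_j(m)|\le j(j-1)\delta^2M^{j-2}. \tag{11}$$

Since $U_1=P_1$, only odd $j\ge3$ contribute. Summing (11) and adding the tail of the series gives

$$|\mathbb EX_B-\bar r|\le C\delta^2M+Cm_*^k\le C\omega^2(|\bar r|+\omega)+Cm_*^k. \tag{12}$$

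The first inequality implies (5), because $\delta\le2$.

Next, $c\,|r_t|\le|m_t|\le C|r_t|$. Together with (11) for $j=2$, this gives

$$c\,\bar r^2-C\omega^2\le\mathbb EQ_B\le C(\bar r^2+\omega^2).$$

Multiply this by $\lambda$ and combine it with (12). With the same constant $c$, the AM–GM inequality gives $C\omega^2|\bar r|\le c\lambda\bar r^2+C'\omega^4/\lambda$. It also gives $\omega^3\le\omega^4/\lambda+\lambda\omega^2$. These prove (6). ∎

### B.2 Proof of Lemma 7

For the analysis, continue the process past round $T$ with zero utilities, so that the last block is defined. Put

$$\tilde g_t=\mathbf 1\{t\ge W\}\,g_{j(t)},\qquad\tilde r_t=\mathbf 1\{t\ge W\}\,r_t,\qquad S_t=\sum_{s<t}\tilde g_s .$$

Then $\|\tilde g_t\|_\infty\le Ck$ and $\|S_t-H_{j(t)}\|_\infty\le Ck^2$.

Each block $B_j$ satisfies the hypothesis of Lemma 6 with $\omega=2k/W$. Let $\bar r_j$ be its average state, and put $\bar p_j=\operatorname{sm}(\eta H_j+\kappa\bar r_j)$. For $t\in B_j$ we have $\|p_t-\bar p_j\|_1\le2\kappa\omega=8\eta k$.

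**Two applications of (1).** Apply (1) to $z_t=\tilde g_t$ and to $z_t=\tilde g_t+2u_{t+1}-2\tilde r_t$, for $0\le t<T$. By (2), the partial sums are $S_t$ and $S_t+2W_tr_t$.

Add the two inequalities, and replace $S_t$ by $H_{j(t)}$. In the terms that do not involve $u_{t+1}$, also replace $p_t$ by $\bar p_{j(t)}$. These replacements cost at most $C\eta k^3$ per round. Writing $j=j(t)$, we obtain

$$2\sum_{t=0}^{T-1}\langle\mathbf e_{a^*}-p_t,u_{t+1}\rangle+\sum_{t=W}^{T-1}\Big[\langle\mathbf e_{a^*}-w_j,g_j\rangle+\langle\mathbf e_{a^*}-\bar p_j,g_j-2r_t\rangle\Big]\le\frac{2\log n}\eta+C\eta k^3T. \tag{13}$$

**Taking expectations.** Both $w_j$ and $\bar p_j$ are determined by the rankings before $B_j$. Given those rankings, the mean of $g_j(a)$ is

$$\bar r_j(a)-\langle w_j,\bar r_j\rangle+\phi_j(a),\qquad\text{where }\ \phi_j(a)=\sum_bw_j(b)\,\beta_j(a,b).$$

Here $\beta_j$ is the bias of Lemma 6 for the block $B_j$. So the conditional mean of the bracket in (13) is

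$$\langle\bar p_j-w_j,\bar r_j\rangle+\langle2\mathbf e_{a^*}-w_j-\bar p_j,\phi_j\rangle+2\langle\mathbf e_{a^*}-\bar p_j,\bar r_j-r_t\rangle. \tag{14}$$

The third term sums to zero over every complete block. Its total is therefore at least $-Ck$.

**The first term pays for the second.** Drop the index $j$, and put $D=\sum_{a,b}\bar p(a)w(b)\,\bar r(a,b)^2$. We have $\bar p(a)w(b)=e^{\kappa\bar r(a,b)}\,\bar p(b)w(a)$. Pairing $(a,b)$ with $(b,a)$ gives

$$\langle\bar p-w,\bar r\rangle=\sum_{a,b}\bar p(a)w(b)\,\bar r(a,b)\tanh\frac{\kappa\,\bar r(a,b)}2\ \ge\ \frac{\tanh\kappa}2\,D=3C_1\lambda D .$$

The inequality uses $|\bar r(a,b)|\le2$ and the concavity of $\tanh$ on $[0,\infty)$.

The mean minimizes squared deviation, so

$$\sum_{a,b}w(a)w(b)\,\bar r(a,b)^2=2\operatorname{Var}_w(\bar r)\le2D.$$

Hence (6) gives

$$\phi(a^*)\ge-\mathcal E,\qquad\langle\bar p,\phi\rangle\le C_1\lambda D+\mathcal E,\qquad\langle w,\phi\rangle\le2C_1\lambda D+\mathcal E .$$

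The first two terms of (14) thus sum to at least $-4\mathcal E$.

Finally, $\lambda$ is within constant factors of $\min\{\eta W,1\}$, and $\eta\ge W^{-5/2}$. Therefore

$$\mathcal E\le Ck^4\Big(\frac1{\eta W^5}+\frac1{W^4}+\frac\eta W+\frac1{W^3}\Big)\le Ck^4\eta .$$

Substituting into (13) proves the lemma. ∎

### B.3 Proof of Lemma 8

Since $t\ge2L$, each of the last $L$ rounds $s$ has $W_s\ge W_t/2$. Hence $\|r_s-r_t\|_\infty\le4L/W_t$ for these rounds. By (5), the estimate $\hat r$ from each group satisfies

$$\kappa_t\,|\mathbb E\hat r(a)-r_t(a,n)|\le C\kappa_t\big(L/W_t+m_*^k\big)\le C\eta L. \tag{15}$$

Choose $c_1$ so that the right side is at most $\frac1{16}$. By Hoeffding's inequality and the choice of $N$,

$$\Pr\big(\kappa_t|\hat r(a)-\mathbb E\hat r(a)|>\tfrac1{16}\big)\le2e^{-k}. \tag{16}$$

The vector $H=H_{j(t-L)}$ and the $k^2+1$ group estimates depend on disjoint sets of rounds, so they are independent. Condition on $H$ and $\hat r_0$, and put $v(a)=\kappa_t(r_t(a,n)-\hat r_0(a))$. By (15) and (16), $\|v\|_\infty\le\frac18$ except with probability $2ne^{-k}\le2\eta$. Assume this bound holds.

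The unclipped value of $V_{il}(a)$ is at most $4\tau k\kappa$ in absolute value. It is clipped with probability at most $2e^{-k}\le2/W$. So clipping changes its mean by at most $Ck\eta$, and (15) gives

$$|\mathbb EV_{il}(a)-v(a)|\le C\eta L .$$

The factors in each product defining $A_i(a)$ are conditionally independent. The tail of the series for $e^{v(a)}$ is at most $2^{-k}\le\eta$. Therefore

$$\big|\mathbb EA_i(a)-\tfrac12e^{v(a)}\big|\le C\eta L .$$

The $k$ trials are also conditionally independent, and all of them fail with probability at most $(5/6)^k\le\eta$. Given that trial $i$ is the first to succeed, the output has law proportional to $q(a)\,\mathbb EA_i(a)$. This law is within $C\eta L$ in $\ell_1$ of the law proportional to $q(a)e^{v(a)}$, which is exactly $\operatorname{sm}(\eta H+\kappa_tr_t)$.

Finally, $\|H-H_{j(t)}\|_\infty\le Ck(L+k)$. So this last distribution is within $Ck\eta L$ of $p_t$. Averaging over $H$ and $\hat r_0$ completes the proof. ∎

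### B.4 Proof of Theorem 9

We first show that

$$R_T\le Ck/\eta+Ck\eta LT. \tag{17}$$

If $\eta L>c_1$, this follows from $R_T\le2T$. Otherwise, replacing the idealized learner in the first $2L$ rounds costs at most $4L\le C/\eta$. The utilities are fixed in advance, so Lemma 8 bounds the cost of the replacement in each later round by $Ck\eta L$. Adding Lemma 7 and using $L\ge k^3$ gives (17).

Since $L\le Ck^6(1+\eta^2W^2)$,

$$R_T\le Ck^7\Big(\frac1\eta+\eta T+\eta^3W^2T\Big).$$

Our choice of $\eta$ always satisfies $1/\eta\le\sqrt T+T^{1/4}W^{1/2}$. If $\eta=W^{-5/2}$, each of the other two terms is at most $T/W^{5/2}$. Otherwise, they are at most $\sqrt T$ and $T^{1/4}W^{1/2}$ respectively. ∎

## Appendix C. Proof of Theorem 10

An incomplete last block costs at most $2k$, so consider only complete blocks. Lemma 6 applies with $\omega=kd$. Let $\bar r_j$ be the average utility vector in $B_j$, and put

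$$D_j=\sum_{a,b}w_j(a)w_j(b)\,\bar r_j(a,b)^2 .$$

Apply (1) to the vectors $kg_j$, take expectations, and use (6). For every action $a^*$ this gives

$$\mathbb E\sum_jk\,\langle\mathbf e_{a^*}-w_j,\bar r_j\rangle\le Ck^3\sqrt T+2\mathcal ET+C_1\lambda\,\mathbb E\sum_jkD_j. \tag{18}$$

The left side is the regret against $a^*$ of playing $w_j$ throughout each $B_j$.

Now condition on the rankings before $B_j$. In each round $t$ of $B_j$ after the first, Algorithm 2 earns $\langle w_j,u_t\rangle$ plus

$$\frac d2\sum_{a,b}w_j(a)w_j(b)\,u_t(a,b)\,m_{t-1}(a,b)$$

in expectation. Write $x=\bar r_j(a,b)\in[-2,2]$. Then $|u_t(a,b)-x|\le2\omega$ and $|m_{t-1}(a,b)-\tanh(x/(2\tau))|\le\omega/\tau$. Since $x\tanh(x/(2\tau))\ge cx^2$, the AM–GM inequality gives

$$u_t(a,b)\,m_{t-1}(a,b)\ge cx^2-C\omega^2 .$$

As $k-1\ge k/2$, the additional expected utility in the block is at least $kd\,(c_3D_j-C\omega^2)$ for some $c_3=c_3(\tau)>0$.

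Take $c_2=\min\{1,c_3/C_1\}$. Then this gain cancels the last term of (18), and

$$R_T\le Ck^3\sqrt T+2\mathcal ET+Cd\,\omega^2T .$$

With $\lambda=c_2d$ and $\omega=kd$, we have $\mathcal E\le C(k^4d^3+1/T)$. Since $k\le C\log(nT)$, the theorem follows. ∎
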